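\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}

\title{Simplifying the Subgroup Generalization Bound for\\
Graph Neural Networks: Is One Ball Enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Mao et al.\ bounds the error of a Graph Neural Network (GNN) on a
subgroup of test nodes through the aggregated feature distance and the homophily
ratio difference between that subgroup and the training set. Its published proof
is a long PAC-Bayesian argument. We derive the theorem from Hoeffding's
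inequality and a lower bound on the Gaussian mass of a single ball. The ball,
placed around a rescaled copy of the classifier, is too heavy to fit inside the
exceptional set that the hypotheses allow. The proof gives the implied constant
$2$, and it uses neither the block model nor the assumption on near sets. It
also avoids a posterior estimate in the original proof that is false as stated.
We then (1) obtain a version whose sample-size threshold is the same for all
subgroups, and (2) show by examples that two features of our statements cannot
be improved.
\end{abstract}

\section{Introduction}\label{sec:intro}

Graph Neural Networks (GNNs) classify a node from features aggregated over its
neighborhood, and their accuracy can vary widely within one graph. Ma, Deng and
Mei~\cite{ma} bounded the error on a subgroup of test nodes in terms of its
aggregated feature distance to the training set. Mao et al.~\cite{mao} added a
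second factor, the difference in homophily ratio. Their Theorem~1 is the subject
of this paper.

However, the proof of that theorem has many parts. It combines a PAC-Bayes
inequality for deterministic classifiers, a Gaussian perturbation lemma, a tail
bound for random matrices, a union bound over weight scales, a matching of test
nodes to training nodes, and a comparison of class posteriors. These parts are
joined by an exponential moment of the loss difference between the two sets of
nodes.

A toy example suggests a shorter route. Take a classifier with one real weight
and $N$ training nodes. The theorem assumes that, among large weights, those on
which the test loss far exceeds the training loss have mass at most
$e^{-N^{2\alpha}}$ under a Gaussian of variance about $N^{-\alpha}$. But this
Gaussian gives any fixed interval mass at least $e^{-O(N^{\alpha})}$, which is
much more. So every large weight has a good weight nearby, and the margin
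absorbs the difference between the two. A small weight can first be multiplied
by a constant, which changes no prediction. This leads to two questions. Does
the same argument prove the theorem for every ReLU network? And which hypotheses
does it need?

\textbf{Present work.}
\textbf{First}, we answer both questions with two short lemmas, which together
prove the theorem (Theorem~\ref{thm:main}). None of the parts listed above is
used, and the only result we quote is Hoeffding's inequality.
\textbf{Second}, we remove the dependence of the sample-size threshold on the
subgroup (Theorem~\ref{thm:uniform}). This supplement is the only result whose
proof needs the block model and the near sets.
\textbf{Third}, we give examples that mark the limits of both theorems, and a
counterexample to the posterior estimate of~\cite{mao}. Related work and the
origin of each idea are in Appendix~\ref{app:related}.

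\section{Preliminaries}\label{sec:prelim}

\textbf{Node classification.}
We work in the setting of~\cite{ma,mao}. The graph and the features are fixed,
and $g_i\in\mathbb{R}^d$ is the aggregated feature of node $i$. The labels
$y_i\in\{1,\dots,K\}$ are random and independent given the features. The
training set $V_0$ has $N$ nodes, and $V_m$ is a subgroup of test nodes. Put
\[
\epsilon_m=\max_{j\in V_m}\min_{i\in V_0}\|g_i-g_j\|_2,
\qquad
B_m=\max_{i\in V_0\cup V_m}\|g_i\|_2 .
\]

\textbf{Classifiers.}
A classifier is a tuple of matrices $w=(W_1,\dots,W_L)$ with $D$ entries in
total. It computes $f_w(x)=W_L\phi(W_{L-1}\cdots\phi(W_1x))\in\mathbb{R}^K$,
where $\phi$ is the ReLU. The largest hidden width is $b$, with $b=1$ if $L=1$.
We use two norms on the weight space $\mathbb{R}^D$:
\[
\|w\|^2=\sum_l\|W_l\|_F^2,\qquad T(w)=\max_l\|W_l\|_2 .
\]
They satisfy $T(w)\le\|w\|\le\sqrt D\,T(w)$. The map $f_w$ is
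$T(w)^L$-Lipschitz, $f_w(0)=0$, and $f_{tw}=t^Lf_w$ for $t>0$.

\textbf{Margin losses.}
Let $M_w(x,k)=f_w(x)[k]-\max_{k'\ne k}f_w(x)[k']$. For $n\in\{0,m\}$, the
empirical and expected losses at level $\gamma$ are
\[
\hL_n^{\gamma}(w)=\frac1{|V_n|}\sum_{i\in V_n}\mathbf 1[M_w(g_i,y_i)\le\gamma],
\qquad
\cL_n^{\gamma}(w)=\E\,\hL_n^{\gamma}(w).
\]
Both are nondecreasing in $\gamma$. We take $\gamma>0$ throughout, since the
bound below is infinite at $\gamma=0$.

\textbf{Error terms.}
Let $h_0,h_m\in[0,1]$ be the homophily ratios of $V_0$ and $V_m$. Let
$\rho=\|\mu_1-\mu_2\|_2$ be the distance between the class means and $\sigma>0$
the variance of the aggregated features. With $C$ and $\alpha$ as in the
assumptions below, the three terms of~\cite[Theorem~1]{mao} are
\begin{gather*}
\Delta_a=\frac{K\rho}{\sqrt{2\pi}\,\sigma}\bigl(\epsilon_m+|h_0-h_m|\,\rho\bigr),
\qquad
\Delta_b(w)=\frac{b\,\|w\|^2\,\epsilon_m^{2/L}}{(\gamma/8)^{2/L}N^{\alpha}},\\
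\bR=\frac1{N^{1-2\alpha}}+\frac1{N^{2\alpha}}\ln\frac{\Lambda}{\delta},
\qquad\text{where } \Lambda=LC\,(2B_m/\gamma)^{1/L}.
\end{gather*}
A negative logarithm in $\bR$ is read as $0$. This happens only when every
classifier has training loss $1$ (see Appendix~\ref{app:main}).

\section{An elementary route to the subgroup bound}\label{sec:main}

We first list the hypotheses of the theorem, which are given in Section~3.3 and
Appendix~F of~\cite{mao}.

\begin{assumption}[Bounded weights and features]\label{as:bounded}
The architecture is fixed, $\cH=\{w:\|W_l\|_F\le C\text{ for all }l\}$, and
$B_m\le B$. The constants $B$ and $C$ do not depend on $N$.
\end{assumption}

\begin{assumption}[Concentrated expected loss difference]\label{as:conc}
Let $\epsilon_m>0$ and $\theta=(\gamma/8\epsilon_m)^{1/L}$. For a constant
$\alpha\in(0,\frac14)$, the Gaussian measure $P=\mathcal N(0,s^2I_D)$ with
$s^2=\theta^2/\bigl(2b(N^\alpha+\ln 2bL)\bigr)$ satisfies
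\[
\Pr_{v\sim P}\Bigl(\cL_m^{\gamma/4}(v)-\cL_0^{\gamma/2}(v)>N^{-\alpha}+\Delta_a
\;\Big|\;T(v)>\theta\Bigr)\le e^{-N^{2\alpha}} .
\]
\end{assumption}

\begin{assumption}[Generalized CSBM-S model]\label{as:csbm}
There are $K=2$ equally likely classes. In a subgroup with homophily ratio $h$,
the aggregated features of the two classes are Gaussian with covariance
$\sigma I$ and means $h\mu_1+(1-h)\mu_2$ and $(1-h)\mu_1+h\mu_2$. Each $y_i$
follows the resulting posterior at $g_i$.
\end{assumption}

\begin{assumption}[Near sets]\label{as:near}
The sets $V_m^{(i)}=\{j\in V_m:\|g_i-g_j\|_2\le\epsilon_m\}$, $i\in V_0$, are
disjoint and of equal size.
\end{assumption}

Assumption~\ref{as:conc} is written in the form in which the proof in~\cite{mao}
invokes it. The printed version allows a range of variances, and that proof
selects the one above. The printed version also has $cK\epsilon_m$ in place of
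$\Delta_a$, where $c$ is the Lipschitz constant of the posterior, a notation
inherited from~\cite{ma}. In the block model $c\le\rho/(4\sigma)$ by
\eqref{eq:posterior} below. Hence $cK\epsilon_m\le\Delta_a$, and the printed
inequality implies ours.

The theorem of~\cite{mao} asserts that, under these assumptions and for $N$
large enough, with probability at least $1-\delta$ over the training labels,
\begin{equation}\label{eq:target}
\cL_m^0(w)\le\hL_0^\gamma(w)+O\bigl(\Delta_a+\Delta_b(w)+\bR\bigr)
\qquad(w\in\cH).
\end{equation}
We call the architecture, $B$, $C$, $\gamma$ and $\alpha$ the \emph{basic
constants}.

\textbf{Organization.}
We pass from the training loss to the test loss through $\cL_0^{3\gamma/4}(w)$.
Section~\ref{sec:train} compares this quantity with the observed training loss,
and Section~\ref{sec:transfer} compares it with the test loss.
Section~\ref{sec:bound} adds the two estimates. Full proofs of both lemmas are
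in Appendix~\ref{app:main}.

\subsection{How far is the training loss from its mean?}\label{sec:train}

The class $\cH$ is compact. Up to a change of $\gamma/8$ in the margins, it
therefore consists of finitely many classifiers, and their number does not grow
with $N$. A union bound over them gives the first estimate.

\begin{lemma}\label{lem:train}
Let Assumption~\ref{as:bounded} hold, and let $N$ exceed a threshold that
depends only on the basic constants. For any $\delta\in(0,1)$, with probability
at least $1-\delta$, every $w\in\cH$ satisfies
\[
\cL_0^{3\gamma/4}(w)\le\hL_0^{\gamma}(w)+\bR .
\]
\end{lemma}

\subsection{How does the loss transfer to a test subgroup?}\label{sec:transfer}

Assumption~\ref{as:conc} appears to concern only most classifiers, and only
those with large weights. Both restrictions can be removed. Scaling up the
weights preserves the test error and cannot increase the training margin loss,
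so we may make the weights large. A ball of fixed radius around them is then
heavier than the exceptional set, so it contains a classifier outside that set.

\begin{lemma}\label{lem:transfer}
Let Assumptions~\ref{as:bounded} and~\ref{as:conc} hold, and let
$\tau\ge\max\{C,\theta\}+1$. If $N$ exceeds a threshold that depends only on
$\tau$ and the basic constants, then every $w\in\cH$ satisfies
\[
\cL_m^{0}(w)\le\cL_0^{3\gamma/4}(w)+\Delta_a+N^{-\alpha}.
\]
\end{lemma}

This inequality involves only expected losses, so it costs no failure
probability.

\subsection{Why does the bound hold? Combining the two estimates}\label{sec:bound}

\begin{theorem}[Subgroup generalization bound]\label{thm:main}
Let Assumptions~\ref{as:bounded} and~\ref{as:conc} hold, let $\rho>0$, and let
$N$ be large enough in terms of the basic constants, $\epsilon_m$ and
$\rho/\sigma$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
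every $w\in\cH$ satisfies
\begin{equation}\label{eq:main}
\cL_m^0(w)\;\le\;\hL_0^\gamma(w)+\Delta_a+N^{-\alpha}+\bR
\;\le\;\hL_0^\gamma(w)+2\Delta_a+\Delta_b(w)+\bR .
\end{equation}
In particular, \eqref{eq:target} holds with implied constant $2$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:train} and Lemma~\ref{lem:transfer}, with
$\tau=\max\{C,\theta\}+1$, give the first inequality. The second holds as soon
as $N^{-\alpha}\le K\rho\epsilon_m/(\sqrt{2\pi}\sigma)$, because this quantity
is at most $\Delta_a$.
\end{proof}

The first inequality in \eqref{eq:main} keeps the rate $N^{-\alpha}$ of
$\Delta_b$, without its dependence on the weights. The condition on $N$ in the
original proof also depends on $\epsilon_m$. We remove this dependence in
Section~\ref{sec:uniform}, which covers the degenerate cases $\epsilon_m=0$ and
$\rho=0$ as well.

\textbf{Summary.}
A finite net controls the training labels, and one ball carries the loss from
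$V_0$ to $V_m$. Assumptions~\ref{as:csbm} and~\ref{as:near} play no part, and
$K\ge2$ is arbitrary. The argument treats $\Delta_a$ as a given positive number.
Replacing it by $cK\epsilon_m>0$ therefore proves Theorem~3 of~\cite{ma} too.

\section{Implications of the proof}\label{sec:implications}

We now (1) make the threshold on $N$ uniform over subgroups, and (2) examine
what cannot be relaxed. Theorem~\ref{thm:main} does not depend on this section.

\subsection{One threshold for all subgroups}\label{sec:uniform}

One may want $\epsilon_m$ to shrink as $N$ grows. For small $\epsilon_m$, a test
node has almost the same margins as its training neighbor, and the two can be
compared directly, as in~\cite{ma,mao}. Write $\mu_1-\mu_2=\rho e$ with $e$ a
unit vector, let $\bar\mu=(\mu_1+\mu_2)/2$, and put
\[
\beta=\frac1N\sum_{i\in V_0}|\langle e,g_i-\bar\mu\rangle|,
\qquad
\Delta_a^+=\frac{K\rho}{\sqrt{2\pi}\,\sigma}
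\bigl(\epsilon_m+|h_0-h_m|\max\{\rho,\beta\}\bigr).
\]

\begin{lemma}\label{lem:near}
Under Assumptions~\ref{as:csbm} and~\ref{as:near}, every $w$ with
$T(w)^L\epsilon_m\le\gamma/8$ satisfies
$\cL_m^0(w)\le\cL_0^{3\gamma/4}(w)+\Delta_a^+$.
\end{lemma}

\begin{theorem}[Uniform threshold]\label{thm:uniform}
Let Assumptions~\ref{as:bounded}, \ref{as:csbm} and~\ref{as:near} hold. If
$C^L\epsilon_m>\gamma/8$, let Assumption~\ref{as:conc} hold too; otherwise take
any $\alpha\in(0,\frac14)$. Let $N$ exceed a threshold that depends only on the
basic constants. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
every $w\in\cH$ satisfies
\[
\cL_m^0(w)\le\hL_0^\gamma(w)+\Delta_a^++\Delta_b(w)+\bR .
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:uniform}. If $\rho=0$, then
$\Delta_a^+=\Delta_a=0$. Otherwise $\Delta_a^+\le\max\{1,\beta/\rho\}\Delta_a$,
and $\beta\le B+\|\bar\mu\|_2$. So Theorem~\ref{thm:uniform} gives
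\eqref{eq:target} with an implied constant that is independent of $N$,
$\epsilon_m$, $h_0$, $h_m$, $\gamma$, $C$ and the architecture.

\subsection{What cannot be relaxed}\label{sec:limits}

The quantity $\beta$ corrects Lemma~1 of~\cite{mao}. That lemma bounds the
difference between two posteriors at a common feature by
$\rho^2|h_0-h_m|/(\sqrt{2\pi}\sigma)$. Take $\sigma=1$, $h_0=1$, $h_m=0$ and the
feature $\bar\mu+e$. By \eqref{eq:posterior}, the difference is $\tanh(\rho/2)$.
At $\rho=0.1$ this is about $0.05$, while the claimed bound is about $0.004$.
Part~(i) below shows that the discrepancy affects the generalization bound
itself.

\begin{proposition}\label{prop:limits}
\textup{(i)} Under Assumptions~\ref{as:bounded}--\ref{as:near}, the bound
\eqref{eq:target} cannot hold with both the implied constant and the threshold
on $N$ depending only on the basic constants.
\textup{(ii)} Under Assumptions~\ref{as:bounded}, \ref{as:csbm}
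and~\ref{as:near} alone, \eqref{eq:target} cannot hold with an absolute implied
constant, however large $N$ is.
\end{proposition}

The examples are in Appendix~\ref{app:examples}. By~(i), the data parameters
must enter either the threshold or the constant. Theorem~\ref{thm:main} puts
them in the threshold, and Theorem~\ref{thm:uniform} puts them in the constant.
By~(ii), Assumption~\ref{as:conc} cannot be dropped from Theorem~\ref{thm:main}.

\section{Conclusion \& Discussion}

The subgroup generalization bound of~\cite{mao} follows from a finite net and a
single Gaussian ball. The short proof also shows how strong
Assumption~\ref{as:conc} is. For large $N$ it constrains every classifier in
$\cH$, and it alone supplies the term $\Delta_a$. For a derivation of the
homophily term from the block model, one should use Lemmas~\ref{lem:train}
and~\ref{lem:near}, which do not need that assumption. Limitations are discussed
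in Appendix~\ref{app:limitation}.

\appendix

\section{Related work}\label{app:related}

\textbf{Subgroup bounds for GNNs.}
The setting, Assumptions~\ref{as:conc} and~\ref{as:near}, and the PAC-Bayesian
proof are due to Ma, Deng and Mei~\cite{ma}, who build on~\cite{neyshabur,tropp}.
Mao et al.~\cite{mao} introduced the homophily term and adapted that proof.
Later variants treat distribution shift~\cite{invariant} and the depth of
aggregation~\cite{scope}. The proofs in~\cite{ma,mao} are the closest to ours,
and we know of no simpler earlier proof of \eqref{eq:target}. Our argument
departs from them in two ways.
\begin{itemize}
\item \emph{Use of the prior.} They integrate the loss difference against $P$
and change measure to a posterior. We use $P$ only to show that one set is
nonempty. This removes the KL divergence, the exponential moment, the random
matrix estimate, the derandomization and the grid of weight scales.
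\item \emph{Small weights.} They treat small weights separately, using near
sets and class posteriors. We rescale the weights, so this case does not arise
in Theorem~\ref{thm:main}.
\end{itemize}

\textbf{Transport bounds.}
Recent analyses compare training and test nodes in Wasserstein distance. Liu et
al.~\cite{liu} do so within a PAC-Bayesian study of mini-batch training, and
Park et al.~\cite{park} do so for learned representations. Their hypotheses and
conclusions differ from those of \eqref{eq:target}.

\textbf{Origin of the ideas.}
Lemma~\ref{lem:train} is the classical covering argument for margin losses; see,
for example, \cite{bartlett}. Measuring a classifier by the prior mass of a
region of similar classifiers goes back to Shawe-Taylor and
Williamson~\cite{stw} and to Herbrich and Graepel~\cite{herbrich}. Rescaling
ReLU weights is a familiar device~\cite{neyshabur,dinh}. Lemma~\ref{lem:near} is
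the matching argument of~\cite{ma,mao} with a corrected posterior estimate. Our
contribution to the main proof is Lemma~\ref{lem:transfer}, which turns
Assumption~\ref{as:conc} into an inequality for every classifier.

\section{Proof details of the subgroup generalization bound}\label{app:main}

The margin $M_w(x,k)$ is continuous in $(w,x)$, so it is uniformly continuous on
compact sets. Hence for every $\tau>0$ there is a radius $r(\tau)\in(0,1)$,
depending only on $\tau$ and the basic constants, such that
\begin{equation}\label{eq:close}
T(u)\le\tau,\quad T(v-u)\le r(\tau)
\quad\Longrightarrow\quad
|M_u(x,k)-M_v(x,k)|\le\gamma/8
\end{equation}
for all $k$ and all $\|x\|_2\le B$. For such a pair, any margin loss of one
classifier is at most the same loss of the other at a level higher by
$\gamma/8$.

\subsection{Proof of Lemma~\ref{lem:train}}

Hoeffding's inequality~\cite{hoeffding} states that the average of $N$
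independent $[0,1]$-valued variables exceeds its mean by more than $t$ with
probability at most $e^{-2Nt^2}$. The same bound holds for falling below the
mean by more than $t$.

Cover the compact set $\cH$ by $J$ balls of $T$-radius $r(C)$ with centers in
$\cH$. The number $J$ depends only on the basic constants. Put
$t=\sqrt{\ln(J/\delta)/(2N)}$. With probability at least $1-\delta$, every
center $v$ has $\cL_0^{7\gamma/8}(v)\le\hL_0^{7\gamma/8}(v)+t$. For $w$ in the
ball around $v$, \eqref{eq:close} then gives
\[
\cL_0^{3\gamma/4}(w)\le\cL_0^{7\gamma/8}(v)
\le\hL_0^{7\gamma/8}(v)+t\le\hL_0^{\gamma}(w)+t .
\]

It remains to compare $t$ with $\bR$. The lemma is trivial if
$\hL_0^\gamma(w)=1$. Otherwise some training margin exceeds $\gamma$. All
margins are at most $\sqrt2\,B_mC^L$, so $\Lambda>L\,2^{1/(2L)}\ge\sqrt2$ and
$\ln\Lambda>\frac13$. If $N^{1-4\alpha}\ge9\ln J$, the AM--GM inequality gives
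\[
t\le\sqrt{\frac{\ln J}{N}}+\sqrt{\frac{\ln(1/\delta)}{N}}
\le\frac{1}{3N^{2\alpha}}+\frac1{N^{1-2\alpha}}+\frac{\ln(1/\delta)}{N^{2\alpha}}
\le\bR. \tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:transfer}}

If $w=0$, both losses equal $1$. Otherwise let $u=tw$ with $t=\tau/T(w)\ge1$.
Since $M_u=t^LM_w$,
\begin{equation}\label{eq:scale}
\cL_m^0(u)=\cL_m^0(w),\qquad \cL_0^{3\gamma/4}(u)\le\cL_0^{3\gamma/4}(w).
\end{equation}
Let $U=\{v:T(v-u)\le r(\tau)\}$. Every $v\in U$ has $\theta<T(v)<\tau+1$, so the
formula for the Gaussian density gives
\[
P(U)\ge\operatorname{vol}(U)\,(2\pi s^2)^{-D/2}
\exp\Bigl(-\frac{D(\tau+1)^2}{2s^2}\Bigr).
\]
The volume of $U$ is positive and does not depend on its center. We have
$s\le\theta\le\tau$. Also $\epsilon_m\le2B$ gives
$\theta\ge(\gamma/16B)^{1/L}$, and hence $s^{-2}=O(N^\alpha)$. Therefore
\[
P(U)\ge c_1e^{-c_2N^\alpha}>e^{-N^{2\alpha}}
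\]
for large $N$, where $c_1,c_2>0$ depend only on $\tau$ and the basic constants.

By Assumption~\ref{as:conc}, the set of $v$ with $T(v)>\theta$ and
$\cL_m^{\gamma/4}(v)-\cL_0^{\gamma/2}(v)>N^{-\alpha}+\Delta_a$ has $P$-measure
at most $e^{-N^{2\alpha}}$. So some $v\in U$ lies outside it. Since
$T(v)>\theta$, this $v$ satisfies the middle inequality in
\[
\cL_m^0(u)\le\cL_m^{\gamma/4}(v)
\le\cL_0^{\gamma/2}(v)+\Delta_a+N^{-\alpha}
\le\cL_0^{3\gamma/4}(u)+\Delta_a+N^{-\alpha},
\]
and the outer two follow from \eqref{eq:close}. Now apply \eqref{eq:scale}.
\hfill$\square$

\section{Proof details of the uniform threshold}\label{app:uniform}

\subsection{Proof of Lemma~\ref{lem:near}}

Let $S(z)=1/(1+e^{-z})$, which is $\frac14$-Lipschitz. In a subgroup with ratio
$h$, the two class means have midpoint $\bar\mu$ and difference $(2h-1)\rho e$.
For a node $i$ of that subgroup, Bayes' rule gives
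\begin{equation}\label{eq:posterior}
\eta_i:=\Pr(y_i=1)
=S\Bigl(\frac{(2h-1)\rho}{\sigma}\,\langle e,g_i-\bar\mu\rangle\Bigr).
\end{equation}
Let $i\in V_0$ and $j\in V_m^{(i)}$. The arguments of $S$ for $j$ and $i$ differ
by $\rho/\sigma$ times
\[
(2h_m-1)\langle e,g_j-g_i\rangle+2(h_m-h_0)\langle e,g_i-\bar\mu\rangle .
\]
Consequently
\[
|\eta_j-\eta_i|\le\frac{\rho}{4\sigma}
\bigl(\epsilon_m+2|h_0-h_m|\,|\langle e,g_i-\bar\mu\rangle|\bigr).
\]
Moreover $\|f_w(g_j)-f_w(g_i)\|_2\le T(w)^L\epsilon_m\le\gamma/8$, so the
margins at $g_i$ and $g_j$ differ by at most $\gamma/4$. Thus
\[
\Pr\bigl(M_w(g_j,y_j)\le0\bigr)
\le\Pr\bigl(M_w(g_i,y_j)\le\tfrac{3\gamma}4\bigr)
\le\Pr\bigl(M_w(g_i,y_i)\le\tfrac{3\gamma}4\bigr)+|\eta_j-\eta_i| .
\]
Average over $j\in V_m$. The near sets partition $V_m$ into equal parts, so $i$
is uniform on $V_0$. We obtain
\[
\cL_m^0(w)-\cL_0^{3\gamma/4}(w)
\le\frac{\rho}{4\sigma}\bigl(\epsilon_m+2|h_0-h_m|\beta\bigr)\le\Delta_a^+,
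\]
where the last step uses $K/\sqrt{2\pi}>\frac12$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:uniform}}

By Lemma~\ref{lem:train}, it suffices to show that
$\cL_m^0(w)\le\cL_0^{3\gamma/4}(w)+\Delta_a^++\Delta_b(w)$ for every $w\in\cH$.
If $T(w)^L\epsilon_m\le\gamma/8$, this follows from Lemma~\ref{lem:near}.
Otherwise $\theta<T(w)\le C$, and Lemma~\ref{lem:transfer} applies with
$\tau=C+1$. It gives the claim because $\Delta_a\le\Delta_a^+$ and
$\Delta_b(w)=b\|w\|^2\theta^{-2}N^{-\alpha}\ge N^{-\alpha}$. \hfill$\square$

\section{Proof details of Proposition~\ref{prop:limits}}\label{app:examples}

Both examples have $d=L=b=K=2$, $\sigma=1$, $\gamma=\delta=\frac12$, $B=3$,
$h_0=1$ and $\mu_1=-\mu_2=(\rho/2,0)$. Fix any $\alpha\in(0,\frac14)$. The
training features are $g_i=(1+i/N,0)$ for $1\le i\le N$, and all labels follow
\eqref{eq:posterior}.

For a vector $a=(1,a_2)$, let $W_1$ have rows $a$ and $-a$, and let $W_2=I$. The
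margins of the two classes at $x$ are then $\langle a,x\rangle$ and
$-\langle a,x\rangle$. So $\hL_0^\gamma(w)$ is the fraction of training nodes
with label $2$, whose mean is at most $\frac12$. By Hoeffding's inequality,
\begin{equation}\label{eq:trainex}
\hL_0^\gamma(w)\le\tfrac12+N^{-1/2}
\quad\text{with probability at least } 1-e^{-2}>\delta .
\end{equation}

\textbf{(i)} Take $\rho=N^{-\alpha}/2$, $h_m=0$, $a=(1,0)$ and $C=\sqrt2$. The
test features are copies of the training features, except that the last one is
moved to $(2,N^{-2})$. Then $\epsilon_m=N^{-2}$, and the near sets are disjoint
singletons. At each of the $N-1$ shared features $x$, the two posteriors differ
by $\tanh(\rho x_1/2)\le\rho$. Hence, for large $N$, every classifier $v$ has
\[
\cL_m^{\gamma/4}(v)-\cL_0^{\gamma/2}(v)\le\rho+1/N\le N^{-\alpha},
\]
so Assumption~\ref{as:conc} holds. Our classifier predicts class $1$ at every
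test node, and so
$\cL_m^0(w)\ge S(\rho)=\frac12+(\frac18+o(1))N^{-\alpha}$. On the event
\eqref{eq:trainex}, the gap $\cL_m^0(w)-\hL_0^\gamma(w)$ is at least
$(\frac18-o(1))N^{-\alpha}$. But $\Delta_a+\Delta_b(w)+\bR=O(N^{-2\alpha})$,
and the basic constants do not depend on $N$.

\textbf{(ii)} Take $\rho=1$ and $h_m=1$, and fix $\epsilon\in(0,1)$. The test
features are $g_i+(0,\epsilon)$, so $\epsilon_m=\epsilon$ and the near sets are
disjoint singletons. Let $a=(1,-3/\epsilon)$ and $C=\|W_1\|_F$. The classifier
predicts class $2$ at every test node, and so $\cL_m^0(w)\ge S(1)>0.73$. On the
event \eqref{eq:trainex}, the gap exceeds $0.2$ for large $N$. But
$\Delta_a<\epsilon$, and $\Delta_b(w)+\bR\to0$ as $N\to\infty$. Since $\epsilon$
can be arbitrarily small, no absolute constant suffices. \hfill$\square$

\section{Limitation}\label{app:limitation}

Like the statement in~\cite{mao}, our theorems concern a fixed architecture and
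sufficiently large $N$. We have not optimized the threshold. It grows with the
number of weights $D$ through $J$, $c_1$ and $c_2$, whereas the condition on $N$
displayed in the original proof depends on the width only logarithmically. The
rescaling step uses the absence of bias terms, which is part of the model
in~\cite{ma,mao}. Finally, Assumption~\ref{as:conc} remains a hypothesis, and we
do not address how to check it on a given graph.

\end{document}
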